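# Cost-aware Targeted Viral Marketing: How Many Samples Does a Price List Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling algorithms for Cost-aware Targeted Viral Marketing (CTVM) draw a number of samples proportional to the logarithm of the number of feasible seed sets. This is at least of order $k_{max}$, the largest number of nodes the budget can buy. We ask what the right quantity is for a given list of node costs. When every node costs a small fraction of the budget, we determine it up to constant factors: the $k_{max}$ cheapest nodes contribute the square of a trimmed sum of square roots of their costs. The resulting bound can be independent of the network size even when $k_{max}$ is almost $n$. For arbitrary costs, the same number of samples gives ratio $1/2-\epsilon$ in polynomial time. The constant $1/2$ is best possible, and with expensive nodes the sample complexity of a price list is NP-hard to approximate.

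## 1 Introduction

Influence Maximization (IM), introduced by Kempe *et al.* [1], asks for $k$ users whose adoption of a product spreads furthest in a social network. Borgs *et al.* [2] reduced it to maximum coverage on random reverse reachable sets, and Tang *et al.* [3] sharpened the number of sets required. Seddighin [4] and Zhang [5] recently obtained nearly linear running time for every $k$.

Nguyen *et al.* [6] gave each node a cost and a benefit, which yields CTVM, and proposed the BCT algorithm. Li *et al.* [7] obtained ratio $1-\epsilon$ by solving an integer program on the samples. Pham *et al.* [8] carried the importance sketches of [9] over to CTVM. Their sample bound, stated for ratio $1-1/\sqrt e-\epsilon$, has the form
$$O\Big(\frac{\Phi}{\mathsf{OPT}}\cdot\frac{\ln (M/\delta)}{\epsilon^2}\Big).\tag{1}$$
Here $\Phi$ is the benefit mass of the non-singular samples and $M$ bounds the number of feasible sets. The costs enter all these analyses only through such a count, and $M\ge 2^{k_{max}}$. So every additional cheap node makes the bound worse, although a wrong decision about a cheap node is easy to repair.

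In this paper we ask which function of the costs should stand in place of $\ln M$. Scale the budget to $1$, list the affordable nodes $V=\{1,\dots,n\}$ so that $c_1\le\dots\le c_n\le1$, and put $s_i=c_1+\dots+c_i$. Define
$$U=\{i: s_i\le1,\ c_i\le\epsilon\},\qquad W=\sum_{i\in U,\ s_i>\epsilon}\sqrt{c_i},$$
$$D=\ln\big|\{A\subseteq V\setminus U: c(A)\le1\}\big|,\qquad K=K(\epsilon)=W^2+D.$$
If $c_n\le\epsilon$, then $U$ consists of the $k_{max}$ cheapest nodes. Always $K\le3\ln M$, because $W^2\le|U|\le\log_2M$.

For unit costs and $n\ge2k_{max}$, $K$ and $\ln M$ have the same order. For heavy-tailed costs they can be far apart. Suppose the $j$-th most expensive node costs $4h/(h+j)^2$, with $h=\lceil128/\epsilon\rceil$ and $n\ge8h/\epsilon$. Comparing sums with integrals gives $\ln M=\Theta(n)$, whereas $K=\Theta(\epsilon^{-1}\ln^2(1/\epsilon))$. Merely removing the nodes with $s_i\le\epsilon$ from the count would leave $\Theta(\epsilon^{-2})$.

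Our contributions are as follows.

- We give an algorithm, Price-aware Viral Marketing (PVM), for which $K$ replaces $\ln M$ in (1). Its ratio is $1-O(\epsilon)$ with an exact coverage solver, and $1-1/e-O(\epsilon)$ in polynomial time. It respects the budget if $c_n\le\epsilon$, and for any costs it can be run with an overspend of at most $4\epsilon$ (Theorem 1).
- For all costs and with no overspend, the same number of samples gives ratio $1/2-O(\epsilon)$ in polynomial time (Theorem 2). This improves both the ratio and the sample bound of [8].
- For **every** price list with $c_n\le\epsilon/32$ and total cost at least $2$, we prove a matching lower bound for ratio $1-O(\epsilon)$ (Theorem 3).
- A condition on expensive nodes is necessary. One such node can force $\Omega(n)$ samples for any fixed ratio above $1/2$, although $K=\ln2$. For general lists, the sample complexity is NP-hard to approximate within $n^{1-\zeta}$ (Theorem 4).

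Several ingredients come from elsewhere. Sums of square roots govern the error of an empirical distribution [10], and a trimmed quasi-norm governs instance-optimal identity testing [11]. Zhang [5] reserves part of the budget for seeds chosen without the samples, in order to save running time. Our upper bound uses chaining [12] with an offset term in the spirit of [13], and our main lower bound uses the methods of Assouad and Fano [14]. The new step is a short greedy completion that pays for the overfitting of any solver.

**Organization.** Section 2 gives the model. Section 3 analyzes the completion step, and Section 4 presents PVM. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Model and Problem Definitions

We use the Independent Cascade (IC) model. Each edge $(v,u)$ of a directed graph without self-loops is live independently with probability $p(v,u)\in(0,1]$. Each node has a cost $c(u)>0$ and a benefit $b(u)\ge0$. The benefit $f(S)$ of a seed set is the expected total benefit of the nodes reachable from $S$ along live edges. The network may contain nodes that cost more than the budget; these do not belong to $V$. The *price list* is $(c_1,\dots,c_n)$.

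**Definition 1 (CTVM).** Call $S\subseteq V$ *feasible* if $c(S)\le1$. Find a feasible $S$ that maximizes $f(S)$. The maximum is denoted $\mathsf{OPT}$.

Let $\gamma(u)$ be the probability that $u$ has a live incoming edge, and let $\Phi=\sum_u\gamma(u)b(u)$. An *importance benefit sample* (IBS) [8] is generated as follows. Choose a source $u$ with probability $\gamma(u)b(u)/\Phi$. Condition on $u$ having a live incoming edge, and return the set $R$ of nodes that reach $u$. Splitting on that conditioning event gives
$$f(S)=\sum_{v\in S}(1-\gamma(v))b(v)+\Phi\Pr[R\cap S\ne\emptyset].$$
Given $N$ independent samples, $\hat f(S)$ is the same expression with the probability replaced by its empirical frequency.

Both $f$ and $\hat f$ are monotone submodular and vanish at $\emptyset$. We write $f(X\mid S)=f(X\cup S)-f(S)$. Throughout, $\Phi>0$, $\mathsf{OPT}>0$ and $0<\epsilon\le1/16$.

**Definition 2.** A *sample-based algorithm* knows the nodes, the costs, $b$ and $\gamma$, and learns about the edges only from IBSs. The *sample complexity* $\kappa(\epsilon)$ of a price list is the infimum of all $\kappa$ with the following property. For each $\mu\in(0,1]$, some such algorithm draws $\lceil\kappa/\mu\rceil$ samples and returns a feasible set of benefit at least $(1-\epsilon)\mathsf{OPT}$, with probability at least $9/10$, on every network with this price list and $\mathsf{OPT}\ge\mu\Phi$.

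| Symbol | Meaning |
|---|---|
| $P$ | $\{i\in U:s_i\le2\epsilon\}$, the nodes bought outright |
| $\ell$ | $\ln(7/\delta)$, where $\delta\in(0,1)$ is the failure probability |
| $T$ | $N\cdot\mathsf{OPT}/\Phi$ |
| $T_0$ | $1000(K+\ell)/\epsilon^2$ |

We use two standard facts.

**Fact 1** (Bernstein and Chernoff [12]). Let $TY$ be binomial, with $\mathbb EY\le y$, and let $x>0$. Each of the following fails with probability at most $e^{-x}$:
$$Y-\mathbb EY\le\sqrt{2xy/T}+x/T,\qquad \mathbb EY-Y\le\sqrt{2xy/T}.$$

**Fact 2.** Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $O_1,\dots,O_q$ be disjoint subsets of $O$. Then $\sum_i g(O_i\mid O\setminus O_i)\le g(O)$. Hence $g(O\setminus O_i)\ge(1-1/q)g(O)$ for some $i$.

## 3 Completing a Seed Set

In Sections 3 and 4 we scale the benefits, for the analysis only, so that $\mathsf{OPT}=1$. One covered sample then adds $1/T$ to $\hat f$.

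A set chosen to fit the samples may have a true benefit well below its empirical one. Algorithm 1 repairs this at small cost.

> **Algorithm 1: Complete$(A)$**
> 1. $S\leftarrow P\cup A$ and $G\leftarrow\emptyset$.
> 2. While $c(G)<\epsilon$ and $U\not\subseteq S$: add to both $S$ and $G$ a node $v\in U\setminus S$ that maximizes $\hat f(v\mid S)/c_v$.
> 3. Return $S$.

Nodes of $U$ cost at most $\epsilon$, so the output costs at most $c(A)+4\epsilon$.

The idea is a dichotomy. If the loop gains much, that gain pays for the overfitting. If it gains little, then adding the remaining cheap nodes would barely change the coverage, so the choice among them cannot overfit much.

To make this precise, put $\beta_t=2^{t+1}\epsilon$, and let $\tau$ be the least integer with $\beta_\tau\ge1$. Define
$$P_t=\{i\in U:s_i\le\beta_t\},\qquad\text{so that}\qquad P=P_0\subseteq P_1\subseteq\dots\subseteq P_\tau=U.$$
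For $1\le t\le\tau$, put $u_t=|U\setminus P_{t-1}|$ and $x_t=u_t+D+\ell+\tau-t$.

**Lemma 1.** $\sum_{t=1}^\tau\sqrt{\beta_tx_t}\le31\sqrt{K+\ell}$.

*Proof.* Define $\varphi(x)=c_i$ for $x\in(s_{i-1},s_i]$, where $s_0=0$. This function is nondecreasing, and $\int_\epsilon^{c(U)}\varphi^{-1/2}\le W$ whenever $c(U)>\epsilon$.

Let $k_r=|P_r\setminus P_{r-1}|$, and suppose $k_r>0$. Then $\beta_{r-1}<c(U)$, and each of these $k_r$ nodes costs at least $\varphi(\beta_{r-1})$. Their total cost is at most $\beta_r$, so
$$\sqrt{\beta_rk_r}\le\frac{\beta_r}{\sqrt{\varphi(\beta_{r-1})}}\le4\int_{\beta_{r-1}/2}^{\beta_{r-1}}\varphi^{-1/2}.$$
The intervals of integration are disjoint and lie in $(\epsilon,c(U)]$. Therefore $\sum_r\sqrt{\beta_rk_r}\le4W$. Since $u_t=\sum_{r\ge t}k_r$,
$$\sum_t\sqrt{\beta_tu_t}\le\sum_r\sqrt{k_r}\sum_{t\le r}\sqrt{\beta_t}\le(2+\sqrt2)\cdot4W\le14W.$$
Next, $\beta_{\tau-j}<2^{1-j}$ and $\ell\ge1$, so
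$$\sum_t\sqrt{\beta_t(D+\ell+\tau-t)}\le\sqrt{2(D+\ell)}\sum_{j\ge0}(1+j)2^{-j/2}\le17\sqrt{D+\ell}.$$
Adding the two bounds proves the lemma. ∎

**Lemma 2 (Completion).** Suppose $T\ge T_0$. With probability at least $1-4e^{-\ell}$, both of the following hold.

(a) For every feasible $A\subseteq V\setminus U$, we have $\hat f(X)\le f(X)+\epsilon/10$ for $X=A$ and for $X=U\cup A$.

(b) For every feasible $A\subseteq V$,
$$f(\mathrm{Complete}(A))\ge\hat f(P\cup A)-1.1\,\epsilon.$$

*Proof.* There are at most $2e^D$ sets $X$ in (a). Each has $f(X)\le2$, because $U$ is feasible. Apply Fact 1 with $x=D+\ell$, noting that $x/T\le\epsilon^2/1000$. A union bound shows that (a) fails with probability at most $2e^{-\ell}$.

For $1\le t\le\tau$, let $\mathcal F_t$ be the family of sets $F\supseteq P_{t-1}$ such that $F\setminus U$ is feasible. It has at most $2^{u_t}e^D$ members. For $F\in\mathcal F_t$, put $y=f(P_t\mid F)$ and $\hat y=\hat f(P_t\mid F)$.

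Then $y-\hat y=\mathbb EY-Y$, where $TY$ counts the samples that meet $P_t$ and miss $F$. Also $\mathbb EY\le y$. By Fact 1, $y-\hat y\le\sqrt{2x_ty/T}$ except with probability $e^{-x_t}$. This inequality implies $\sqrt y\le\sqrt{\hat y}+\sqrt{2x_t/T}$, and hence
$$y-\hat y\le\sqrt{2x_t\hat y/T}+2x_t/T.\tag{2}$$
The probability that (2) fails for some $t$ and $F$ is at most $\sum_te^{-\ell-(\tau-t)}\le2e^{-\ell}$. From now on, assume (a) and all the inequalities (2).

Fix a feasible $A$ and let $S=\mathrm{Complete}(A)$. Put
$$\lambda=\max_{v\in U\setminus S}\hat f(v\mid S)/c_v,$$
with $\lambda=0$ if $U\subseteq S$. If $\lambda>0$, the loop spent at least $\epsilon$. By submodularity, each node it bought had gain at least $\lambda$ per unit cost. So in all cases
$$\hat f(S)\ge\hat f(P\cup A)+\lambda\epsilon.\tag{3}$$
Submodularity also gives $\hat f(P_t\mid S\cup P_{t-1})\le\lambda\,c(P_t)\le\lambda\beta_t$.

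Write $Z=\hat f-f$ and $a_t=\sqrt{\beta_tx_t/T}$. By Lemma 1, $\sum_ta_t\le\epsilon$. Since $S\setminus U=A\setminus U$, we have $S\cup P_{t-1}\in\mathcal F_t$, and (2) gives
$$Z(S\cup P_{t-1})-Z(S\cup P_t)\le\sqrt{2\lambda}\,a_t+2a_t^2/\beta_t.$$
Sum over $t$. Using $S\cup P_0=S$, $\beta_t\ge4\epsilon$ and $\sqrt{2\lambda}\le\lambda+\frac12$, we obtain
$$Z(S)\le Z(S\cup U)+\sqrt{2\lambda}\,\epsilon+\frac\epsilon2\le\frac\epsilon{10}+\lambda\epsilon+\epsilon.$$
Subtracting this from (3) cancels the term $\lambda\epsilon$ and proves (b). ∎

## 4 Price-aware Viral Marketing Algorithm

***Algorithm description.*** For a fixed set $X$, maximizing $\hat f(X\cup A)$ under a budget on $A$ is a weighted budgeted maximum coverage problem. PVM may use any solver for it with ratio $\alpha\ge1/2$. Integer programming gives $\alpha=1$, and Khuller *et al.* [15] give $\alpha=1-1/e$ in polynomial time.

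A pilot phase chooses $N$ without knowing $\mathsf{OPT}$. The value $D$ can be replaced by an upper bound within an additive $1$, which is computable in deterministic polynomial time [16].

> **Algorithm 2: PVM$(B',\epsilon,\delta)$**, where $B'\le1$
> 1. For $N=1,2,4,\dots$: extend a pilot collection to $N$ samples, and let $A$ be the solver's answer to $\max\{\hat f(U\cup A):c(A)\le1\}$. Leave the loop once $(N/\Phi)\hat f(U\cup A)>3T_0$.
> 2. Discard the pilot collection and draw $N$ new samples.
> 3. Let $A$ be the solver's answer to $\max\{\hat f(P\cup A):c(A)\le B'\}$.
> 4. Return Complete$(A)$.

***Theoretical analysis.*** We first check the pilot phase.

**Lemma 3.** With probability at least $1-2e^{-\ell}$, line 1 ends with
$$T_0\Phi/\mathsf{OPT}<N\le\max\{1,\ 14T_0\Phi/\mathsf{OPT}\}.$$

*Proof.* For a fixed set $X$, the quantity $(N/\Phi)\hat f(X)$ is nondecreasing in $N$ and has mean $Tf(X)$. Let $N_0=\lfloor T_0\Phi/\mathsf{OPT}\rfloor$ and $x=D+\ell$. Apply Fact 1 at $N_0$ to the $e^D$ sets $U\cup A$. Except with probability $e^{-\ell}$, the quantity is at most $2T_0+\sqrt{4xT_0}+x\le3T_0$ for all of them. In that case the loop does not stop at any $N\le N_0$.

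Now let $O$ be optimal, and consider the first power of two for which $T\ge7T_0$. By Fact 1, $\hat f(O)\ge0.9$ except with probability $e^{-\ell}$. The tested quantity is then at least $0.9\alpha T>3T_0$, so the loop has stopped by this point. ∎

**Theorem 1.** With probability at least $1-\delta$, PVM draws
$$O\Big(1+\frac{\Phi}{\mathsf{OPT}}\cdot\frac{K(\epsilon)+\ln(2/\delta)}{\epsilon^2}\Big)\tag{4}$$
samples, and its output $S$ satisfies the following.

(i) For every price list, with $B'=1$: $c(S)\le1+4\epsilon$ and $f(S)\ge(\alpha-2\epsilon)\mathsf{OPT}$.

(ii) If $c_n\le\epsilon$, with $B'=1-4\epsilon$: $S$ is feasible and $f(S)\ge(\alpha-12\epsilon)\mathsf{OPT}$.

*Proof.* Condition on a pilot phase that satisfies Lemma 3. Then $T\ge T_0$, and the new samples are independent of $N$. Let $A^*$ maximize $f$ subject to cost at most $B'$. By Fact 1, $\hat f(A^*)\ge f(A^*)-\epsilon/10$ except with probability $e^{-\ell}$. Together with Lemma 2(b), this gives
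$$f(S)\ge\alpha\hat f(A^*)-1.1\epsilon\ge\alpha f(A^*)-1.2\epsilon.$$
The total failure probability is at most $7e^{-\ell}=\delta$. This proves (i).

For (ii), it remains to show that $f(A^*)\ge1-10\epsilon$. This is clear if an optimal set $O$ costs at most $1-4\epsilon$. Otherwise, cut $O$ into groups of cost in $[4\epsilon,5\epsilon)$ and a remainder of cost below $4\epsilon$. There are more than $(1-8\epsilon)/(5\epsilon)\ge1/(10\epsilon)$ groups. By Fact 2, one of them can be removed at a loss of at most $10\epsilon$. ∎

**Theorem 2.** For every price list, there is an algorithm that, with probability at least $1-\delta$, draws (4) samples and returns a feasible set of benefit at least $(1/2-17\epsilon)\mathsf{OPT}$. Its running time is polynomial in the input size and the number of samples.

*Proof.* We may assume $\epsilon<1/34$. Run lines 1 and 2 of PVM with the solver of [15], and form three candidates.

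1. Complete$(A_1)$, where $A_1$ is obtained from line 3 with $B'=1-4\epsilon$. Its *score* is $\hat f(P\cup A_1)$.
2. Complete$(A_2)$, with score $\hat f(P\cup A_2)$. Here $A_2$ is built greedily, on top of $P$, from the nodes of cost below $4\epsilon$, by empirical gain per unit cost. The construction stops when no such node remains or the next one would raise $c(A_2)$ above $1-4\epsilon$.
3. The feasible set of at most four nodes of $V\setminus U$ with the largest value of $\hat f$. This value is its score.

All three are feasible. Return the one with the highest score. By Lemma 2, its benefit is at least its score minus $1.1\epsilon$.

Let $O$ be optimal. As in Theorem 1, we may assume $\hat f(O)\ge1-\epsilon/10$. Suppose first that $O$ contains five disjoint sets, each of cost at least $4\epsilon$. By Fact 2, the first score is at least $\frac45(1-1/e)\hat f(O)>\hat f(O)/2$.

Otherwise, let $Y$ be the set of nodes of $O$ with cost at least $4\epsilon$, and let $O'=O\setminus Y$. Then $|Y|\le4$ and $c(O')<40\epsilon$. The third score is at least $\hat f(Y)$.

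By submodularity, adding a greedy node $v$ to $A_2$ multiplies any positive gap to $\hat f(O')$ by at most $1-c_v/(40\epsilon)$. The construction either takes all of $O'$ or spends at least $1/2$. So the second score is at least
$$(1-e^{-1/(80\epsilon)})\hat f(O')\ge(1-30\epsilon)\hat f(O').$$
Since $\hat f(Y)+\hat f(O')\ge\hat f(O)$, some score is at least $(1-30\epsilon)\hat f(O)/2$.

In both cases the benefit is at least $1/2-17\epsilon$. ∎

## 5 Lower Bounds

All our hard networks are *stars*. A star has one target $u$ of benefit $1$ and an auxiliary node joined to $u$ by an edge of probability $1$. Neither of these two nodes is affordable, and no other node has any benefit. Given $\theta>0$ and weights $w_v\ge0$, each $v\in V$ is joined to $u$ with probability $1-e^{-\theta w_v}$. Thus
$$\Phi=1,\qquad f(S)=1-e^{-\theta w(S)}.$$
A sample contains each $v\in V$ independently, and neither $b$ nor $\gamma$ depends on $w$.

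Comparing with Poisson variables and using data processing, we have
$$\mathrm{KL}\big(\mathrm{Ber}(1-e^{-x})\,\|\,\mathrm{Ber}(1-e^{-y})\big)\le x\ln\frac xy-x+y\le\frac{(x-y)^2}{y}.\tag{5}$$
In each proof below we choose the weights at random. Some fixed choice is then at least as bad for the algorithm.

### 5.1 Inexpensive Nodes

Throughout this subsection, $c_n\le\epsilon/32$ and $c(V)\ge2$. For $q$ a power of two, let
$$C_q=\{v\in V\setminus U:\ 1/(2q)<c_v\le1/q\}.$$

**Lemma 4.** If $D>200W^2$, then $D>50$, and some $q$ satisfies $|C_q|>qe^{D/(4q)}$ and $D/(4q)>12$.

*Proof.* Let $c_*$ be the largest cost in $U$. Since $c(U)>1-c_n$,
$$W\ge\frac{c(U)-\epsilon}{\sqrt{c_*}}\ge\frac1{2\sqrt{c_*}}.$$
Hence $D>50$, and $C_q$ is empty unless $q\le1/c_*\le4W^2$. For every such $q$ we have $D/(4q)>12$.

For $y>0$, we have $e^D\le e^y\prod_{v\in V\setminus U}(1+e^{-yc_v})$. Taking $y=D/2$ gives
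$$D/2\le\sum_q|C_q|\,e^{-D/(4q)}.$$
If $|C_q|\le qe^{D/(4q)}$ held for all $q$, the right side would be at most $\sum_{q\le4W^2}q\le8W^2$. This contradicts $D>200W^2$. ∎

**Theorem 3.** Let $c_n\le\epsilon/32$, $c(V)\ge2$ and $0<\theta\le1/3$. Consider a sample-based algorithm that draws
$$N\le\frac{K(\epsilon)}{1000\,\theta\epsilon^2}$$
samples and returns a feasible set $S$. There is a star with this price list and $\theta/2\le\mathsf{OPT}/\Phi\le3\theta/2$ on which $f(S)<(1-\epsilon/80)\mathsf{OPT}$ with probability at least $1/7$.

*Proof.* Let $w^*$ be the largest weight of a feasible set. In both cases below, $1-c_n\le w^*\le3/2$, which gives the stated range of $\mathsf{OPT}/\Phi$. We show that
$$w^*-w(S)\ge\epsilon/32\tag{6}$$
with probability at least $1/7$. This suffices, because (6) implies
$$\mathsf{OPT}-f(S)\ge\theta e^{-1/2}\epsilon/32>(\epsilon/80)\,\mathsf{OPT}.$$

*Case 1: $D\le200W^2$.* Then $N\theta\le W^2/(4\epsilon^2)$. For $i\in U$, choose independent uniform signs $\sigma_i$ and set
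$$w_i=c_i(1+\sigma_i\Delta_i),\qquad\Delta_i=\min\Big\{\frac12,\ \frac1{4\sqrt{N\theta c_i}}\Big\}.$$
For $i\in V\setminus U$, set $w_i=c_i$.

Let $H=\sum_{i\in U}c_i\Delta_i$. If some $i$ with $s_i>\epsilon$ has $\Delta_i=1/2$, then so do all earlier nodes, and $H>\epsilon/2$. Otherwise $H\ge W/(4\sqrt{N\theta})\ge\epsilon/2$.

Take the nodes of $U$ with positive sign, and fill the remaining budget from $V\setminus U$, whose total cost is at least $1$. This shows
$$w^*\ge1-c_n+\sum_{\sigma_i=1}c_i\Delta_i,\qquad\text{while}\qquad w(S)\le1+\sum_{i\in S\cap U}\sigma_ic_i\Delta_i.$$
Call $i\in U$ *wrong* if $\sigma_i=1$ and $i\notin S$, or if $\sigma_i=-1$ and $i\in S$. Let $X$ be the sum of $c_i\Delta_i$ over the wrong nodes. Then $w^*-w(S)\ge X-c_n$.

Fix all signs except $\sigma_i$. By (5), the two possible laws of the samples have divergence at most $8N\theta c_i\Delta_i^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So $i$ is wrong with probability at least $1/4$, and $\mathbb EX\ge H/4$.

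Since $X\le H$, it follows that $X\ge H/8\ge\epsilon/16$ with probability at least $1/7$. This gives (6).

*Case 2: $D>200W^2$.* Then $N\theta\epsilon^2\le D/500$. Take $q$ from Lemma 4, and select $q$ disjoint blocks in $C_q$, each of size $z=\lfloor|C_q|/q\rfloor$. Note that
$$\ln\frac z{4e}\ge\frac D{4q}-\ln(8e)\ge\frac D{8q}.$$
Let $\Pi$ consist of one independent uniform node from each block. Set $w_v=(1+\epsilon)c_v$ on $\Pi$, $w_v=c_v$ on $C_q\setminus\Pi$, and $w_v=0$ elsewhere.

The set $\Pi$ is feasible, and $c(C_q)>1$. Filling the budget as before gives
$$w^*-w(S)\ge\epsilon\,c(\Pi\setminus S)-c_n.$$
Let $E$ be the event $|S\cap\Pi|\ge q/2$. Outside $E$ we have $c(\Pi\setminus S)>1/4$, so (6) holds.

To bound $\Pr[E]$, consider a null experiment in which $\Pi$ is drawn in the same way, but the samples use $w_v=c_v$ on all of $C_q$. There $S$ is independent of $\Pi$ and contains fewer than $2q$ nodes of $C_q$. Given $S$, the size $|S\cap\Pi|$ is a sum of independent indicators with mean at most $2q/z$. By the Chernoff bound,
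$$\Pr\nolimits_0[E]\le(4e/z)^{q/2}\le e^{-D/16}.$$
By (5), the divergence of the true experiment from the null one is at most $N\theta\epsilon^2$. Data processing now gives
$$\Pr[E]\le\frac{N\theta\epsilon^2+\ln2}{\ln(1/\Pr_0[E])}\le\frac{16}{500}+\frac{16\ln2}{50}<\frac12.\qquad∎$$

**Corollary 1.** For every price list with $c_n\le\epsilon/32$ and $c(V)\ge2$,
$$\kappa(12\epsilon)=O\big(K(\epsilon)/\epsilon^2\big)\qquad\text{and}\qquad\kappa(\epsilon/80)=\Omega\big(K(\epsilon)/\epsilon^2\big),$$
with absolute constants.

*Proof.* For the first bound, run lines 2–4 of PVM with $\alpha=1$, $\delta=1/10$ and $N=\lceil T_0/\mu\rceil$. Here $K\ge W^2\ge1/4$, so $\ell=O(K)$. For the second, apply Theorem 3 with $\mu=\theta/2$ and let $\theta\to0$. ∎

### 5.2 Expensive Nodes

A few valuable, expensive nodes can leave a tiny remainder of the budget that must be spent accurately.

**Lemma 5.** Let $Y$ be a set of $j\ge1$ nodes with $c(Y)<1$. Suppose the list contains $zq$ further nodes, each of cost $(1-c(Y))/q$. Let $0<\theta\le1/(j+1)$ and $0<\eta<1$. For every sample-based algorithm that draws $N$ samples and returns a feasible set $S$, there is a star with $\mathsf{OPT}\ge\theta\Phi$ on which
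$$\frac{f(S)}{\mathsf{OPT}}<\frac{j+\eta}{j+1}+\theta(j+1)$$
with probability at least $1-(N\theta/q+1/z)/\eta$.

*Proof.* Split the further nodes into $q$ blocks of size $z$, and plant one independent uniform node in each block. Give weight $1$ to each node of $Y$, weight $1/q$ to each planted node, and weight $0$ to the rest. Then $w^*=j+1$. Since $1-e^{-x}\ge x/(1+x)$, we have $\mathsf{OPT}\ge\theta$ and
$$\frac{f(S)}{\mathsf{OPT}}\le\frac{w(S)}{j+1}+\theta(j+1).$$

Let $X$ be the number of planted nodes in $S$ if $Y\subseteq S$, and let $X=0$ otherwise. In both cases $w(S)\le j+X/q$.

In expectation, at most $N\theta$ planted nodes appear in the samples. Given the samples, each unseen planted node is uniform in its block. If $Y\subseteq S$, then $S$ contains at most $q$ nodes from the blocks. Therefore $\mathbb EX\le N\theta+q/z$. Markov's inequality, applied to the event $X\ge\eta q$, finishes the proof. ∎

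**Theorem 4.**

(a) For every $0<\eta<1/2$ and every $\epsilon$, there are arbitrarily long price lists with $K(\epsilon)=\ln2$ for which ratio $1/2+\eta$, with probability above $1/2$, requires $\Omega(\eta n)$ samples. This holds already on networks with $\mathsf{OPT}\ge\eta\Phi/4$.

(b) For every fixed $\zeta>0$, it is NP-hard to approximate $\kappa(\epsilon)$ within a factor $n^{1-\zeta}$, given a price list and $\epsilon$.

*Proof.* (a) Let $z=\lceil4/\eta\rceil$ and $\beta=\epsilon/z$. Take one node of cost $1-\beta$ and $zq$ nodes of cost $\beta/q$. The cheap nodes have total cost $\epsilon$, so $W=0$ and $D=\ln2$. Apply Lemma 5 with $j=1$ and $\theta=\eta/4$. If $N\le q$, the ratio is below $1/2+\eta$ with probability at least $1/2$. Finally, $q=\Omega(\eta n)$.

(b) Take a Subset Sum instance with positive integers $a_1,\dots,a_r\le t$ and target $t$, where $r$ is large. Let $q=r^{\lceil4/\zeta\rceil}$ and $\epsilon=1/(4(r+1))$. Before scaling, the budget is $t+1/8$. There is one node of cost $a_i$ for each $i$, and there are $8q$ nodes of cost $1/(8q)$.

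Suppose some subset $Y$ sums to $t$. Apply Lemma 5 with $z=8$, $\eta=1/2$ and $\theta=1/(4(r+1)^2)$. If $N\theta\le q/8$, the ratio is below $1-\epsilon$ with probability at least $1/2$. Taking $\mu=\theta$ gives $\kappa(\epsilon)\ge q/8-1$.

Suppose no subset sums to $t$. Then the integer-cost nodes of any feasible set cost at most $t-1$, so all the cheap nodes can be added to it. Thus, on every network, an optimum lies in a known family of at most $2^r$ feasible sets. Return the empirically best of them. Fact 1 and a union bound give $\kappa(\epsilon)=O(r/\epsilon^2)=O(r^3)$.

Since $n=8q+r$, the gap between the two cases exceeds $n^{1-\zeta}$ for large $r$. ∎

## 6 Conclusion

When each node costs a small part of the budget, the number of importance samples needed for near-optimal CTVM is governed by $K=W^2+D$, for each price list separately. For arbitrary costs, that many samples give ratio $1/2-O(\epsilon)$, and no ratio above $1/2$ can be guaranteed without overspending. The upper bounds use only that the samples are independent and identically distributed sets, so they also apply to the Linear Threshold model.

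The lower bounds concern algorithms that see the edges only through samples. Theorem 3 is tight for ratios close to $1$, and we do not claim that (4) is optimal at ratio $1-1/e-\epsilon$. We have not optimized the constants or run experiments.

## References

1. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.
2. C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.
3. Y. Tang, Y. Shi, X. Xiao. Influence maximization in near-linear time: a martingale approach. SIGMOD 2015.
4. S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.
5. Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
6. H. T. Nguyen, T. N. Dinh, M. T. Thai. Cost-aware targeted viral marketing in billion-scale networks. INFOCOM 2016.
7. X. Li, J. D. Smith, T. N. Dinh, M. T. Thai. TipTop: (almost) exact solutions for influence maximization in billion-scale networks. arXiv:1701.08462.
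8. C. V. Pham, H. V. Duong, M. T. Thai. Cost-aware targeted viral marketing: approximation with less samples. arXiv:1910.04134.
9. H. T. Nguyen, T. P. Nguyen, N. Phan, T. N. Dinh. Importance sketching of influence dynamics in billion-scale networks. arXiv:1709.03565.
10. D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. Statistics & Probability Letters, 2013.
11. G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Computing, 2017.
12. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
13. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
15. S. Khuller, A. Moss, J. Naor. The budgeted maximum coverage problem. Information Processing Letters, 1999.
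16. D. Štefankovič, S. Vempala, E. Vigoda. A deterministic polynomial-time approximation scheme for counting knapsack solutions. SIAM J. Computing, 2012.
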